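# Spin Singlets in Neural Network States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) are widely used to approximate the ground states of antiferromagnets, yet they do not respect spin rotations by construction. We ask which RBM states are exact spin singlets. We consider the two kinds of hidden neurons that underlie the exact results of Deng, Li and Das Sarma on RBM entanglement: short-range neurons, and neurons of any range that couple to two spins. For large systems we prove that a singlet with no vanishing amplitude, built from any number of neurons of both kinds, must be a Haldane–Shastry state, that is, an $SU(2)_1$ conformal block on the sphere. The result holds for arbitrary complex weights, dimension and geometry. For two-spin neurons alone we classify all singlets, and show that rigidity sets in at exactly eight spins. It follows that this class contains no translation-invariant singlet with nonvanishing amplitudes on a large square torus, although on a ring it contains singlets with volume-law entanglement. One additional, fully connected neuron breaks the rigidity.

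## I. Introduction

The RBM ansatz of Carleo and Troyer [1] has become a standard tool for quantum spin systems. Deng, Li and Das Sarma [2] obtained exact entanglement results for two families of RBMs. Short-range RBMs obey an area law, however many hidden neurons they have. Long-range RBMs can have maximal volume-law entanglement, even if every neuron couples to only two spins. They concluded that entanglement does not limit the ansatz, and asked what does. Later work related RBMs to tensor networks and found limitations of computational origin [3].

In this paper we study a limitation that comes from symmetry. The ground state of an antiferromagnet is usually a spin singlet. In the $S^z$ basis the $U(1)$ part of the symmetry is easily imposed, but the rest of $SU(2)$ is not. In practice one changes to a coupled basis [4], or restores only discrete symmetries by projection [5]; see Ref. [6] for a review.

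One family of exact singlets has long been known: the Haldane–Shastry state [7], the Kalmeyer–Laughlin state [8], and their common generalization to arbitrary points in the plane [9]. These are Jastrow states, so they are RBM states [10]. To our knowledge, the converse has not been considered, even for Jastrow states.

We prove the converse for both families of Ref. [2] and for their combination. Short-range neurons alone give no singlet with nonvanishing amplitudes (Theorem 1). Two-spin neurons alone give only Haldane–Shastry states and decoupled dimers, apart from an exception on six spins (Theorem 2). Our main result is that unlimited short-range neurons on top of unlimited two-spin neurons give no new singlet with nonvanishing amplitudes (Theorem 3). Spin symmetry thus reduces all the weights to $N-3$ complex parameters.

## II. Neural-network representation and spin symmetry: concepts and notations

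Consider $N=2n$ spins $\sigma_i=\pm1$, and label a configuration by its set $S$ of up spins. Summing over the hidden neurons gives

$$\Phi(S)=e^{\sum_i a_i\sigma_i}\prod_k 2\cosh\Big(b_k+\sum_iW_{ki}\sigma_i\Big),\qquad |\Psi\rangle=\sum_{|S|=n}\Phi(S)|S\rangle . \tag{1}$$

All parameters are complex. The restriction to $S^z=0$ is the usual one in variational calculations, and it can only enlarge the set of singlets. A nonzero $|\Psi\rangle$ is a singlet exactly when the total lowering operator annihilates it:

$$\sum_{j\notin S}\Phi(S+j)=0\qquad\text{for all }|S|=n-1. \tag{2}$$

We say that $|\Psi\rangle$ has *full support* if $\Phi(S)\ne0$ whenever $|S|=n$. The ground state of a Heisenberg antiferromagnet on a connected bipartite lattice with equal sublattices is a singlet with full support [11].

For distinct complex numbers $z_1,\dots,z_N$, the *Haldane–Shastry (HS) state* is

$$\Phi_z(S)=\prod_{i\in S}w_i\prod_{i<j\in S}(z_i-z_j)^2,\qquad w_i=\prod_{j\ne i}(z_i-z_j)^{-1}. \tag{3}$$

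It satisfies Eq. (2) because, by Lagrange interpolation,

$$\sum_j w_jf(z_j)=0\qquad\text{whenever }\deg f\le N-2. \tag{4}$$

Up to a factor, $w$ is the only vector with this property. The $N$th roots of unity give the ground state of Ref. [7].

The *legs* of neuron $k$ are the sites with $W_{ki}\neq0$. Neurons with two legs, together with the visible biases, produce every Jastrow state. Indeed, $e^{J\sigma_i\sigma_j}\propto\cosh W(\sigma_i+\sigma_j)$ when $\cosh2W=e^{2J}$.

To describe the other neurons, fix a graph on the sites such that **any two legs of a neuron with three or more legs are adjacent**. Let $D$ be one plus its maximal degree. If these neurons have range $\mathcal R$ on a $d$-dimensional cubic lattice, we may take $D\le(4\mathcal R+1)^d$. We write $\partial X$ for the set of neighbors of $X$, and $X^{(k)}$ for the set of sites within graph distance $k$ of $X$. Thus $|X^{(k)}|\le D^k|X|$. A set is *independent* if no two of its sites are adjacent.

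Suppose that $|\Psi\rangle$ has full support and that no neuron has more than $n$ legs. Every pattern on the legs of a neuron then occurs with $|S|=n$, so no factor in Eq. (1) ever vanishes. For distinct $i,j\notin S$ we can define the nonzero numbers

$$\lambda_j(S)=\frac{\Phi(S+j)}{\Phi(S)},\qquad K_{ij}(S)=\frac{\lambda_j(S+i)}{\lambda_j(S)}=K_{ji}(S). \tag{5}$$

We put $\lambda_j(S)=0$ for $j\in S$, and $K_{ii}=0$. Only neurons with legs at both $i$ and $j$ contribute to $K_{ij}(S)$, so it depends only on $S\cap\partial i\cap\partial j$. For nonadjacent $i,j$ it is a constant $K_{ij}$. Equation (2) becomes

$$F(S)\equiv\sum_j\lambda_j(S)=0\qquad\text{for all }|S|=n-1. \tag{6}$$

The proofs use only the product form of Eq. (1). They therefore apply to any product of factors with the same supports.

## III. Absence of singlets in short-range neural-network states

*Theorem 1.*—Suppose that the legs of every neuron, including those with two legs, are pairwise adjacent. If $N\ge10^4D^3$, then $|\Psi\rangle$ is not a singlet with full support.

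Here $K_{ij}=1$ for all distinct nonadjacent sites, so the theorem is a special case of the following lemma.

*Lemma 1.*—Let $N\ge10^4D^3$ and let $|\Psi\rangle$ be a singlet with full support. There is no set $U$ with $|U|\ge0.55N$ such that $K_{ij}=\kappa_i\kappa_j$ for all distinct nonadjacent $i,j\in U$.

*Proof.* Suppose that $U$ exists. Let $S$ be the complement of a set $H\subset U$ with $|H|=n+1$. For $j\in H$,

$$\lambda_j(S)=\lambda_j(S\cap\partial j)\prod_{i\in S\setminus\partial j}K_{ij}=\Big(\prod_{i\in U\setminus H}\kappa_i\Big)\,g_j(H\cap\partial j),$$

where $g_j$ is a function that never vanishes. Define $G(H)=\sum_{j\in H}g_j(H\cap\partial j)$ for every $H\subset U$. By Eq. (6), $G(H)=0$ when $|H|=n+1$.

The increment $G(H+j)-G(H)$ depends only on $H\cap j^{(2)}$. It equals $g_j(\emptyset)$ if $H$ avoids $\partial j$. Take $j'\in U\setminus j^{(3)}$. Any pattern on $U\cap j^{(2)}$ that omits $j$ extends to a set $H\subset U$ of size $n$ that avoids $j'^{(1)}$. Since $G(H+j)=G(H+j')=0$, the increment at $j$ equals $g_{j'}(\emptyset)$ for every pattern.

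As $|U|>2D^3$, any two sites have a common choice of $j'$. Hence all increments equal one constant $q\ne0$. This gives $G(H)=q|H|$, a contradiction. ∎

Full support is needed, since a product of nearest-neighbor singlet pairs is a short-range RBM state.

## IV. Singlets in long-range neural-network states with two-leg neurons

Our strategy is to extend Eq. (6) to fictitious configurations in which a site carries several up spins. We set this up for a general graph, because it is needed again in Sec. V.

### A. An exchange identity

Assume full support and fix an independent set $\mathcal I$. A *configuration* is now a multiset $S$ that contains $\partial\mathcal I$, and in which only sites of $\mathcal I$ may be repeated. Sites outside $S$ are *holes*. No hole is adjacent to a site of $\mathcal I$.

We extend $\lambda_j$, and with it $F$, by the rule

$$\lambda_j(S+a)=\lambda_j(S)K_{aj}\qquad(a\in\mathcal I).$$

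This agrees with Eq. (5) for ordinary sets, and $\lambda_j(S)$ is nonzero exactly at the holes. For holes $j,l$, the number $K_{jl}(S)$ does not depend on the occupation of $\mathcal I$.

Let $T$ be a configuration and let $P,Q$ be multisets on $\mathcal I$. Then

$$\sum_l\lambda_l(T+Q)\,F(T+P+l)=\sum_j\lambda_j(T+P)\,F(T+Q+j), \tag{7}$$

where the sums run over the holes of $T$. Indeed, both sides equal $\sum_{j,l}\lambda_j(T+P)K_{jl}(T)\lambda_l(T+Q)$.

Call four pairwise nonadjacent sites a *degenerate quadruple* if

$$K_{ab}K_{cd}=K_{ac}K_{bd}=K_{ad}K_{bc},$$

and a *nondegenerate quadruple* otherwise.

*Lemma 2.*—Let $I\subset\mathcal I$ be a set of at least five holes of $T$ that contains a nondegenerate quadruple. Suppose that $F(T+a+b+l)=0$ whenever $a,b,l$ are distinct holes of $T$ with $a,b\in I$. Then $F(T+2a+b)=0$ for all distinct $a,b\in I$.

*Proof.* Apply Eq. (7) with $P=a+b$ and $Q=c+b$. One term survives on each side, and we find that

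$$\gamma_b=\lambda_a(T)K_{ab}F(T+2a+b)$$

does not depend on $a\in I-b$.

Next take distinct $a,b,c,d\in I$, with $P=a+b$ and $Q=c+d$. Two terms survive on each side. After multiplication by $K_{ab}K_{cd}$, the identity reads $u_a+u_b=u_c+u_d$. Here $u_a=\gamma_aK_{bc}K_{bd}K_{cd}$, and $u_b,u_c,u_d$ are defined by permuting the sites. This holds for all three pairings, so the four numbers are equal. In particular,

$$\gamma_aK_{bc}K_{bd}=\gamma_bK_{ac}K_{ad}.$$

Hence either all the $\gamma$ vanish or none does. In the second case, the ratios $x_c=K_{ac}/K_{bc}$ obey $x_cx_d=\gamma_a/\gamma_b$ for all distinct $c,d\in I\setminus\{a,b\}$. There are at least three such sites, so the $x_c$ are all equal. Every quadruple in $I$ is then degenerate, contrary to the hypothesis. ∎

### B. Classification

*Theorem 2.*—Suppose that every neuron has at most two legs and that $|\Psi\rangle$ is a singlet. Then $|\Psi\rangle$ is a product of singlet pairs and of a singlet with full support on the remaining $N'$ sites. If $N'\ge8$, the last factor is an HS state.

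*Proof.* If an amplitude vanishes, then some pattern of one or two spins has probability zero. In a singlet, the state of two spins is a mixture of their singlet and their uniformly mixed triplet. So the pattern must be two parallel spins, and those two spins form a singlet pair. Fixing them to $\uparrow\downarrow$ leaves a two-leg RBM singlet on $N-2$ sites. By induction we may assume full support, and we take $N\ge8$. We use the empty graph and let $\mathcal I$ be the set of all sites.

*Step 1: one repeated site.* Let $T$ be a set of size $n-4$, and let $I$ be its complement. Suppose that every quadruple in $I$ is degenerate. Fix $p\in I$. Then $K_{pi}K_{pj}/K_{ij}$ is the same for all distinct $i,j\in I-p$, so $K_{ij}=\kappa_i\kappa_j$ on $I$. Equation (6) now gives

$$\sum_{j\in I\setminus\{a,b,c\}}\lambda_j(T)\kappa_j^3=0$$

for every triple in $I$. This forces $\lambda_j(T)\kappa_j^3$ to be constant and hence zero, which is impossible.

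Lemma 2 therefore applies to every such $T$. Together with Eq. (6), it gives $F(P+l)=0$ for every set $P$ of size $n-2$ and every site $l$. In other words, $\sum_{j\notin P}\lambda_j(P)K_{jl}=0$ for all $l$. Thus any $n+2$ rows of $K$ satisfy a linear relation in which all coefficients are nonzero.

*Step 2: all multisets.* For a multiset $S$ of size $n-1$ we have $F(S)=\sum_j\lambda_j(\emptyset)\prod_{i\in S}K_{ij}$. If $i$ is repeated, Step 1 lets us replace one copy of row $i$ by a combination of rows that do not occur in $S$. Repeating this, we reach ordinary sets, so $F(S)=0$. By multilinearity,

$$\sum_j\lambda_j(\emptyset)f_1(j)\cdots f_{n-1}(j)=0 \tag{8}$$

for all $f_1,\dots,f_{n-1}$ in the row space of $K$.

*Step 3: the rank is three.* This step is the classical covering argument for Cayley–Bacharach sets [12]. Any three columns of $K$ are linearly independent, since their principal minor is $2K_{ab}K_{ac}K_{bc}\neq0$. Suppose that four columns $j_0,\dots,j_3$ are independent. Choose $f_1$ to vanish at $j_1,j_2,j_3$ but not at $j_0$. Split the other $2n-4$ sites into $n-2$ pairs. For each pair, choose a further factor that vanishes on it but not at $j_0$. Then Eq. (8) has exactly one nonzero term, a contradiction.

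*Step 4: the points.* We can now write $K_{ij}=\langle p_i,p_j\rangle$, for a nondegenerate symmetric form on $\mathbb C^3$. Since $K_{ii}=0$, the $p_i$ are distinct points of a smooth conic. Parametrizing the conic gives $K_{ij}=\alpha_i\alpha_j(z_i-z_j)^2$, with distinct finite $z_i$.

Equation (8) says that the vector $\lambda_j(\emptyset)\alpha_j^{n-1}$ has the property (4), so it is proportional to $w_j$. For $|S|=n$ we obtain

$$\Phi(S)\propto\prod_{i\in S}\lambda_i(\emptyset)\prod_{i<j\in S}K_{ij}\propto\Phi_z(S).\qquad∎$$

The bound $N'\ge8$ is sharp. For six spins, every singlet with full support is a Jastrow state. To see this, note that $\sigma_1\Phi$ is even under the global spin flip, so it has an even logarithm. Since $\sigma_1\cdots\sigma_6=-1$ in this sector, every even function is a combination of $1$ and the $\sigma_i\sigma_j$. These singlets have four complex parameters. The HS states have only three, because a Möbius transformation of the points changes only the $\alpha_i$ in Step 4, and so leaves the state unchanged.

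## V. Rigidity in the presence of both kinds of neurons

We now come to the main result.

*Theorem 3.*—Let $N\ge10^4D^3$. Allow any number of neurons with at most two legs, and any number of neurons whose legs are pairwise adjacent. If $|\Psi\rangle$ is a singlet with full support, then it is an HS state.

On a $d$-dimensional lattice, this allows the range of the short-range neurons to grow as a constant times $N^{1/(3d)}$. We have not optimized the numerical constant.

The proof first derives a sum rule for many fictitious spins. The sum rule forces the long-range couplings to have low rank, and the low rank forces the short-range neurons to act as a Jastrow factor. Throughout this section we assume the hypotheses of the theorem, and set

$$v=\Big\lfloor\frac N{40D}\Big\rfloor,\qquad \Lambda=\Big\lfloor\frac v2\Big\rfloor\ge\frac N{90D}\ge91D^2 .$$

For an independent set $A$ and a site $j\notin A^{(1)}$, let $p_j=(K_{aj})_{a\in A}$. We call these nonzero vectors the *columns* of $A$.

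### A. A sum rule

*Lemma 3.*—Let $A$ be independent and let $Y_0\supset A^{(1)}$. Let $H$ be disjoint from $Y_0$, with $|H|\le D$ and $|Y_0\cup H^{(1)}|\le N/10$. Then there is a set $Y\supset Y_0$, disjoint from $H$, such that

$$\sum_{j\notin Y}\lambda_j(Y)f(p_j)=0,\qquad \sum_{j\notin Y}\lambda_j(Y+i)g(p_j)=0 \tag{9}$$

for all $i\in H$ and all homogeneous polynomials $f$ of degree $v$ and $g$ of degree $v-1$.

*Proof.* We first choose $3v$ disjoint nondegenerate quadruples outside $Y_0\cup H^{(1)}$, such that their union is independent. Choose them one at a time, each time discarding the chosen sites and their neighbors. In total at most $N/10+12vD\le0.4N$ sites are excluded.

Suppose that the process stops early, so that all quadruples among the remaining sites are degenerate. Choose three pairwise nonadjacent remaining sites $p,q,r$, and discard them and their neighbors as well. For distinct nonadjacent sites $i,j$ that are still left,

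$$K_{ij}=\frac{K_{ip}K_{jq}}{K_{pq}}=K_{ip}K_{jp}\,\frac{K_{qr}}{K_{pq}K_{pr}}.$$

At least $0.55N$ sites are left, which contradicts Lemma 1.

Let $\mathcal I$ be the union of $A$ and these quadruples. Call $2v$ of the quadruples *probes*. The *excess* of a configuration is its size minus its number of distinct sites.

*Claim.* Let $S$ be a configuration of size $n-1$ and excess $e$. Suppose that at least $2e$ probes consist entirely of holes, and that at least $e$ sites of $\mathcal I$ are singly occupied. Then $F(S)=0$.

We use induction on $e$. The case $e=0$ is Eq. (6). Otherwise, choose an empty probe and a site $a$ of multiplicity $m+1\ge2$.

If $m=1$, choose a singly occupied site $b\in\mathcal I$. Let $T=S-2a-b$, and let $I$ consist of $a$, $b$ and the chosen probe. Each configuration in the hypothesis of Lemma 2 has excess $e-1$. Compared with $S$, it has lost at most two empty probes and at most one singly occupied site of $\mathcal I$. By induction that hypothesis holds, so $F(S)=0$.

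If $m\ge2$, choose two sites $b,b'$ of the probe. Apply Eq. (7) with

$$T=S-(m+1)a,\qquad P=ma,\qquad Q=(m-1)b+b'.$$

The term $l=a$ is $\lambda_a(T+Q)F(S)$, and its prefactor is nonzero. Every other term involves a configuration of excess at most $e-1$, which has lost at most two empty probes and no singly occupied site. These terms vanish by induction. This proves the claim.

Now choose a set $Y$ of size $n-1-v$ that contains $Y_0$, $\partial\mathcal I$ and the $v$ quadruples that are not probes, and that avoids $H$ and the probes. This is possible because at most $0.4N$ sites are required to be in $Y$, and at most $D+8v\le n$ are required to be outside it. The claim applies to $Y+P$ and to $Y+i+P'$, where $P$ and $P'$ are any multisets on $A$ of sizes $v$ and $v-1$. This is Eq. (9) for monomials. ∎

### B. The long-range couplings have low rank

We use the Rado–Horn theorem [13]. A finite family of vectors can be partitioned into $\Lambda$ linearly independent sets if every subfamily $J$ satisfies $|J|\le\Lambda\dim\operatorname{span}J$.

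*Lemma 4.*—Let $A$ be independent, with $1\le|A|\le90D+1$. The columns of $A$ span a space of dimension at most $90D$. Every proper subspace of this span misses more than $\Lambda$ columns.

*Proof.* Let $L\subset\mathbb C^A$ be any subspace that maximizes

$$\#\{j:p_j\in L\}-\Lambda\dim L .$$

We show that $L$ contains every column. Suppose that $p_{j_0}\notin L$.

By maximality, a subspace $L'\supset L$ contains at most $\Lambda(\dim L'-\dim L)$ columns outside $L$. Hence the columns outside $L$ can be partitioned into $\Lambda$ sets that are linearly independent modulo $L$. Also, at most $\Lambda$ of them are proportional to $p_{j_0}$ modulo $L$. Remove these from the partition. Put their sites, except for $j_0$, into $Y_0$, together with $A^{(1)}$.

If $p_{j_0}$ lies in the span of one of the remaining sets modulo $L$, its unique expansion uses at least two vectors. Split that set into two parts so as to separate two of these vectors. We obtain at most $2\Lambda\le v$ sets, none of which spans $p_{j_0}$ modulo $L$.

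For each set, choose a linear form that vanishes on it and on $L$, but not at $p_{j_0}$. Multiply these forms, and pad the product to degree $v$ with a form that vanishes on $L$ but not at $p_{j_0}$. Apply Lemma 3 with $H=\{j_0\}$. The first sum in Eq. (9) then has exactly one nonzero term, a contradiction.

It follows that the span of the columns is the unique maximizer. Comparing it with the zero subspace bounds its dimension by $N/\Lambda\le90D$. Comparing it with a proper subspace gives the second statement. ∎

### C. Proof of Theorem 3

Let $r$ be the largest size of a nonsingular square submatrix $K[A,A']$ for which $A$ and $A'$ are disjoint and $A\cup A'$ is independent. By Lemma 4, $r\le90D$.

Fix a site $i_0$. We may choose $A$ and $A'$ outside $i_0^{(2)}$. To do so, keep $A$ fixed and choose $r$ linearly independent columns one at a time, avoiding $i_0^{(2)}$, the earlier choices and their neighbors. At most $D^2+rD\le\Lambda$ sites are forbidden, so Lemma 4 always leaves a choice. Then exchange the roles of $A$ and $A'$, using the symmetry of $K$.

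Put $X=(A\cup A')^{(1)}$. For $i,j\notin X$, define

$$M_{ij}=K[i,A']\,K[A,A']^{-1}p_j .$$

For fixed $i$, this is a linear form in $p_j$. If $i$ and $j$ are distinct and nonadjacent, the bordered matrix $K[A+i,A'+j]$ is singular by the maximality of $r$. Hence $M_{ij}=K_{ij}$ for such pairs.

Now let $i\in H\subset i^{(1)}\setminus X$, and apply Lemma 3 with $Y_0=X\cup(i^{(1)}\setminus H)$. Take $f(p_j)=M_{ij}\,g(p_j)$, and subtract the two sums in Eq. (9). All holes outside $H$ cancel, and we are left with

$$\sum_{j\in H}\lambda_j(Y)\big[K_{ij}(Y)-M_{ij}\big]\,g(p_j)=0 \tag{10}$$

for every homogeneous $g$ of degree $v-1$.

The choice $H=\{i\}$ gives $M_{ii}=0$. For adjacent sites, the choice $H=\{i,j\}$ then gives $M_{ij}=K_{ij}(Y)\ne0$. So outside $X$, the matrix $M$ vanishes exactly on its diagonal. In particular, no two columns $p_j,p_{j'}$ with distinct $j,j'\notin X$ are proportional, since $M_{jj}=0\ne M_{jj'}$.

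Finally, take $i=i_0$ and let $H$ be any subset of $i_0^{(1)}$ that contains $i_0$. Since $v-1\ge D\ge|H|$, we can choose $g$ to vanish at all but any one of the vectors $p_j$ with $j\in H$. Equation (10) then gives $K_{i_0j}(Y)=M_{i_0j}$ for all $j\in H$. The left side depends only on the occupation of $\partial i_0$, which was arbitrary. The right side does not depend on that occupation.

Since $i_0$ was arbitrary, every $K_{ij}(S)$ is independent of $S$. Therefore

$$\Phi(S)=\Phi(\emptyset)\prod_{i\in S}\lambda_i(\emptyset)\prod_{i<j\in S}K_{ij}$$

is a Jastrow state with full support. By Theorem 2, it is an HS state. ∎

## VI. Translation symmetry, entanglement, and a fully connected neuron

*Corollary.*—Consider a singlet with full support to which Theorem 2 (with $N\ge8$) or Theorem 3 applies. Suppose that the sites form a periodic cubic lattice and that the state is an eigenvector of all translations. Then the translation group is cyclic. When the sites are labeled by $\mathbb Z_N$, the state is $\Phi_z$ with $z_j=\zeta^j$, where $\zeta$ is a primitive $N$th root of unity.

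*Proof.* For $|T|=n-2$ and distinct $a,b,c,d\notin T$,

$$\frac{\Phi_z(T+a+c)\,\Phi_z(T+b+d)}{\Phi_z(T+a+d)\,\Phi_z(T+b+c)}=x^2,\qquad x=\frac{(z_a-z_c)(z_b-z_d)}{(z_a-z_d)(z_b-z_c)} .$$

Permuting the four sites also gives $(1-x)^2$, so the state determines every cross ratio $x$. Each translation therefore acts on the points by a Möbius transformation. This embeds the translation group in $PGL_2(\mathbb C)$. A finite abelian subgroup of $PGL_2(\mathbb C)$ with more than four elements is conjugate to a cyclic group of rotations, and the points form one free orbit. ∎

On an $L\times L$ torus the translation group is not cyclic, so there is no such singlet, whatever the Hamiltonian. In particular, for large even $L$ the ground state of the square-lattice Heisenberg antiferromagnet is not the product of a Jastrow factor and an RBM of fixed range, however many neurons are used.

This scarcity is not caused by a lack of entanglement. Let $N$ be divisible by four, and take $\zeta=-e^{2\pi i/N}$ on a ring. For $j=1,\dots,n-1$, the sites $j$ and $j+n+1$ lie in opposite halves of the ring, but their points are neighbors on the unit circle. The singlet probability of each such pair tends to $\tfrac14+\tfrac{3\,\mathrm{Si}(\pi)}{4\pi}\approx0.69$ [14], which exceeds the separability threshold $1/2$. Squashed entanglement is superadditive, continuous and faithful, and on pure states it equals the entanglement entropy [15]. The half-ring entropy of this translation-invariant singlet is therefore at least a constant times $N$.

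Some restriction on neurons with many legs is necessary in Theorem 3. For distinct nonzero $z_i$, add one fully connected neuron:

$$\Phi(S)=\Phi_z(S)\cdot2\cosh\Big(\tfrac12\sum_i\sigma_i\log z_i\Big). \tag{11}$$

This form is suggested by the conformal blocks on a torus [16], in the limit where one cycle is pinched. We check directly that it is a singlet.

Write $z_S=\prod_{i\in S}z_i$ and $Z=\prod_iz_i$, so that the new factor is $z_S/\sqrt Z+\sqrt Z/z_S$. For $|S|=n-1$, put $P(z)=\prod_{i\in S}(z-z_i)^2$. The residue theorem gives

$$\sum_jw_jP(z_j)\,z_j=1,\qquad \sum_j\frac{w_jP(z_j)}{z_j}=-\frac{z_S^2}{Z}.$$

The two contributions to Eq. (2) therefore cancel.

For $N\ge8$ and generic points, Eq. (11) is not a Jastrow state. Fix $n-3$ up spins, and choose one more from each of three disjoint pairs. This gives a cube of eight configurations. In a Jastrow state, the product of the amplitudes at the even vertices equals the product at the odd vertices. In Eq. (11), the points can be chosen so that exactly one of the eight amplitudes vanishes. The identity fails there, and by analyticity it fails generically.

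## VII. Conclusion and outlook

We have determined the exact singlets with full support that can be built from short-range and two-leg hidden neurons in a large system. They are the Haldane–Shastry states and no others. No conformal structure was assumed: the positions $z_i$ emerge from spin symmetry and the product form of the wave function. For these networks, exact spin symmetry is a much stronger constraint than entanglement.

Several questions remain open. Our theorems concern exact singlets, and do not bound how small $\langle\mathbf S_{\rm tot}^2\rangle$ can be made for other states of the same form. We do not know whether rigidity survives when three-leg neurons of arbitrary range are allowed. Finally, Eq. (11) suggests that fully connected neurons add handles to the sphere on which the points lie. It would be interesting to know whether all singlets with a bounded number of such neurons arise from conformal blocks on algebraic curves.
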